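# The Breakdown Rate in Finite Samples: Maximum Bias at the Last Few Outliers in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate describes how the asymptotic maximum bias of an estimate diverges at its breakdown point. We ask what happens in a sample that is only a few outliers short of breaking down.

The model is Gaussian regression through the origin with a fixed number $p\ge2$ of regressors. To $N$ clean observations, $m$ arbitrary ones are added. The margin $k=N-m-p+1\ge1$ is held fixed as $N\to\infty$. We show that the maximum bias of every regression equivariant estimate, divided by $N^{1+(p-1)/k}$, is asymptotically at least as large, in distribution, as an explicit Fréchet variable. One affine equivariant estimate, which knows neither $m$ nor the error scale, attains this law for every fixed $k$.

We also find the limit law for S-estimates with the usual bounded losses. When they are tuned for maximal breakdown, they miss the optimum by a power of $N$ as soon as $k\ge3$. For losses flat near zero the breakdown rate remains finite, but it is given by a ratio of mean projection volumes instead of the asymptotic formula.

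# Chapter 1. Introduction

The global robustness of an estimate is commonly described by its maximum asymptotic bias $B(\epsilon)$ over an $\epsilon$-contamination neighborhood. The breakdown point locates the asymptote of this curve. Mazzi (1991) introduced the *breakdown rate* to describe the approach to the asymptote; see also Berrendero, Mazzi, Romo and Zamar (1998). For breakdown point $1/2$, it is the limiting ratio of $B(\epsilon)$ to the curve of a baseline, the least median of squares (LMS) estimate of Rousseeuw (1984).

Put $\delta=1/2-\epsilon$. At the Gaussian model, the formulas of Martin, Yohai and Zamar (1989) give $B\asymp\delta^{-1}\sqrt{\log(1/\delta)}$ for LMS and $B\asymp\delta^{-3/2}$ for an S-estimate whose loss is quadratic at zero. Mazzi showed that an S-estimate has a finite breakdown rate if its loss is regular and vanishes near zero. The lower bound of He and Simpson (1993) for all equivariant estimates has order $\delta^{-1}$, and the projection estimates of Maronna and Yohai (1993) reach that order. Yohai and Zamar (1993) and Berrendero, Mendes and Tyler (2007) give further comparisons. None of these orders depends on the dimension.

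Mazzi closed by asking whether a good breakdown rate carries over to finite samples. In a sample, the limit $\epsilon\uparrow1/2$ stops at a last outlier. This suggests a sharper question: *how large must the bias be at the last few outliers, and which estimate makes it smallest?* The finite-sample breakdown point (Donoho and Huber, 1983) says only that the bias can be kept finite.

EXAMPLE: At the last few outliers $\delta\asymp1/N$, and the asymptotic curves suggest the orders in the second column of Table 1.1. The other columns give the true orders for $p=5$, which follow from Theorems 2 and 3. The margin $k$ is 1 or 2 at the last tolerable outlier. It grows by 2 each time an outlier is replaced by a clean point.

| estimate | suggested | $k=1$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| best possible | $N$ | $N^5$ | $N^{7/3}$ | $N^{9/5}$ |
| LMS | $N\sqrt{\log N}$ | $N^5\sqrt{\log N}$ | $N^3\sqrt{\log N}$ | $N^{7/3}\sqrt{\log N}$ |
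| bisquare S | $N^{3/2}$ | $N^{11/2}$ | $N^{7/2}$ | $N^{17/6}$ |

Table 1.1: Order of the maximum bias for $p=5$, with LMS and S tuned for maximal breakdown

The cause is that the outliers need the support of only a few clean points, and they can choose those whose regressors are most nearly linearly dependent. We determine the best possible limit law of the bias, including its constant (Theorem 1), and construct an estimate that attains it (Theorem 2). We then compute the law for S-estimates (Theorem 3) and their finite-sample breakdown rate (Corollary 2).

The closest finite-sample work known to us concerns location and scale. Ke and Avella Medina (2026) compute the worst effect of $m$ outliers on M-estimates. Peng and Neykov (2026) find minimax rates for a Gaussian mean with any number of outliers below one half; there the contamination term diverges only logarithmically.

Two of our tools are borrowed. Giving one sample two explanations is the classical argument for breakdown and bias bounds (Rousseeuw and Leroy, 1987; He and Simpson, 1993). Poisson approximation for nearly degenerate subsets follows Silverman and Brown (1978) and Grimmett and Janson (2003).

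# Chapter 2. Quantitative Robustness in Finite Samples

## 2.1 The Regression Model

Fix $p\ge2$. The clean observations $z_i=(x_i,y_i)$, $i\in G=\{1,\dots,N\}$, are independent $\mathcal N(0,I_{p+1})$ vectors, so the true coefficient is $0$. After they are observed, $m$ arbitrary points are added. Write $n=N+m$ and $r_i(\theta)=y_i-x_i'\theta$.

An estimate $T$ assigns a nonempty set of solutions in $R^p$ to each unordered sample with full rank design, and has a Borel graph. Allowing sets avoids breaking ties. We call $T$ *regression equivariant* if replacing each $y_i$ by $y_i+x_i'\theta$ shifts its solutions by $\theta$.

**Definition:** The *maximum bias* $B_N(T)$ is the supremum of $\|\tau\|$ over all choices of the $m$ added points and all solutions $\tau$.

This is a universally measurable function of the clean sample. For estimates that are also scale and affine equivariant, it covers any Gaussian model with coefficient $\theta_0$, error scale $\sigma$ and regressor covariance $\Sigma$, the bias being $\|\Sigma^{1/2}(\tau-\theta_0)\|/\sigma$.

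Put
$$\ell=N-m,\qquad k=\ell-p+1 .$$
We call $k$ the *margin*. The condition $k\ge1$ says that $m\le\lfloor(n-p)/2\rfloor$, the classical limit for equivariant estimates. All limits are taken as $N\to\infty$ with $k\ge1$ fixed. All $O_P$ and $o_P$ bounds are uniform over the added points.

Let $L=\log n$, and let $Z$ denote a standard normal variable. We use two standard facts: $\max_G\|z_i\|\le2\sqrt L$ with probability tending to one, and the law of large numbers holds uniformly over half-spaces and slabs.

## 2.2 Nearly Singular Subsets

Fix an integer $j\ge p$ and put
$$\kappa=j-p+1,\qquad a_j=N^{j/\kappa}=N^{1+(p-1)/\kappa},$$
$$\lambda_j=\frac{\Gamma((j+1)/2)}{j!\,\Gamma(p/2)\,\Gamma(\kappa/2+1)},\qquad \mu_j=\frac{\lambda_j}{E|Z|^\kappa}.$$

For $C\subset G$ with $|C|=j$, let $X_C$ and $y_C$ be the design matrix and response. Let $\hat\theta_C$ be the least squares fit and $e_C$ its residual vector, and put
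$$R_j=\max_{|C|=j}\|\hat\theta_C\|.$$
Let $s_C\le s'_C$ be the two smallest singular values of $X_C$. Let $U_C$ be its $j\times p$ matrix of left singular vectors, whose last column $u_C$ belongs to $s_C$. Up to column signs, $U_C$ is a uniformly distributed frame, independent of the singular values and of $y_C$. The singular value decomposition gives
$$\frac{|u_C'y_C|}{s_C}\le\|\hat\theta_C\|\le\frac{|u_C'y_C|}{s_C}+\frac{\|y_C\|}{s_C'}.\tag{2.1}$$

**Lemma 1:**

(a) *We have $P(\|\hat\theta_C\|>t)\sim j!\lambda_jt^{-\kappa}$ as $t\to\infty$. The variable $\|e_C\|^2$ is independent of $\hat\theta_C$ and is chi-square with $\kappa-1$ degrees of freedom.*

(b) *As $s\to0$, $P(s_C\le s)\sim j!\mu_js^\kappa$ and $P(s'_C\le s)=O(s^{\kappa+1})$.*

(c) *Conditionally on $s_C\le s$, as $s\to0$, the norm of $X_C$ is bounded in probability. The least singular value of each submatrix of $p-1$ rows is bounded away from zero in probability.*

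Proof: The variable $\|\hat\theta_C\|^2$ has the law of $g'(X_C'X_C)^{-1}g$, with $g\sim\mathcal N(0,I_p)$ independent of $X_C$. This is a ratio of independent chi-square variables with $p$ and $\kappa$ degrees of freedom (Muirhead, 1982, Section 3.2), and the tail follows from its density. The rest of (a) is standard.

The singular values $\sigma_1>\dots>\sigma_p$ have density proportional to
$$\prod_i\sigma_i^{\kappa-1}e^{-\sigma_i^2/2}\prod_{i<l}(\sigma_i^2-\sigma_l^2).$$
By dominated convergence, $P(s_C\le s)\sim bs^\kappa$ for some $b>0$. For the same reason, the conditional law of $(\sigma_1,\dots,\sigma_{p-1})$ given $s_C\le s$ converges to a law on $(0,\infty)^{p-1}$.

By interlacing, $s_C'$ is at least the least singular value of $X_C$ with one column deleted. This gives the second part of (b). Hence $P(\|y_C\|/s'_C>t)=O(t^{-\kappa-1})$, and (2.1) yields $P(\|\hat\theta_C\|>t)\sim bE|Z|^\kappa t^{-\kappa}$. Comparison with (a) identifies $b$.

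Finally, let $I$ be a set of $p-1$ rows, and let $V$ be the block of $U_C$ in these rows and the first $p-1$ columns. Then $X_IX_I'\succeq\sigma_{p-1}^2VV'$. The matrix $V$ is almost surely invertible and is independent of the singular values, which proves (c). □

Given $M>0$, call $C$ *thin* if $s_C\le M/a_j$.

**Lemma 2:**

(a) *For fixed $M$, the thin sets are pairwise disjoint with probability tending to one, and the maximum of $\|y_C\|$ over them is $O_P(1)$.*

(b) *Let $\xi_C=\xi(U_C,y_C)\ge0$ be unaffected by column signs, with $E\xi^\kappa<\infty$. For $t>0$,*
$$P\Big(\max_{C\text{ thin}}\xi_C/s_C\le ta_j\Big)\to\exp\{-\mu_jE\min(\xi/t,M)^\kappa\}.$$
*The same holds with $M=\infty$, that is, for the maximum over all $C$.*

(c) *We have $\max_C1/s_C=O_P(a_j)$, $\max_C1/s_C'=O_P(N^{j/(\kappa+1)})$, and*
$$P(R_j\le ta_j)\to\exp(-\lambda_jt^{-\kappa}).$$

Proof: Put $s=M/a_j$. By Lemma 1(b), a given set is thin with probability $O(N^{-j})$. Thus there are $O_P(1)$ thin sets. They are determined by the regressors, so the second claim of (a) follows.

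Call $C$ *regular* if $\|X_C\|\le L$ and every submatrix of $p-1$ rows has least singular value at least $1/L$. By Lemma 1(c), the expected number of thin irregular sets tends to zero.

Now let $|C\cap C'|=i$ with $1\le i<j$. Choose $I\subset C'$ of size $p-1$ that either contains $C\cap C'$ or is contained in it. Let $\nu$ be a unit vector orthogonal to the rows of $X_I$.

Suppose that $C'$ is thin and regular, and take a unit vector $v$ with $\|X_{C'}v\|\le s$. Write $v=\alpha\nu+v_1$ with $v_1\perp\nu$. Then $\|v_1\|\le Ls$, so $|\alpha|\ge1/2$ for large $N$. It follows that
$$|x_l'\nu|\le4L^2s\qquad\text{for all }l\in C'.$$
The set $C'\setminus(C\cup I)$ has $r=\min(j-i,\kappa)$ elements, whose regressors are independent of $X_{C\cup I}$. So the expected number of pairs of thin regular sets with overlap $i$ is
$$O\big(N^{2j-i}\,N^{-j}\,(L^2/a_j)^{r}\big).$$
If $r=j-i$, this tends to zero because $a_j\ge N^{1+1/\kappa}$. If $r=\kappa$, it is $O(L^{2\kappa}N^{-i})$. This proves (a).

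For (b), count the thin regular sets with $\xi_C/s_C>ta_j$. The mean count tends to $\mu_jE\min(\xi/t,M)^\kappa$. The indicator for $C$ is independent of those for all sets disjoint from $C$. By Arratia, Goldstein and Gordon (1989, Theorem 1), the probability of a zero count differs from $e^{-\text{mean}}$ by at most $b_1+b_2$. Here $b_1$ sums the products of the probabilities over intersecting pairs, so $b_1=O(1/N)$. The term $b_2$ sums the joint probabilities over distinct intersecting pairs, and we have just shown that it tends to zero.

The expected number of sets that are not thin and have $\xi_C/s_C>ta_j$ is at most a constant times $t^{-\kappa}E[\xi^\kappa;\xi>Mt]$. This tends to zero as $M\to\infty$, which completes (b).

The first two claims of (c) are union bounds. The last follows from (2.1) and (b) with $\xi_C=|u_C'y_C|$, since $\sqrt L\,N^{j/(\kappa+1)}=o(a_j)$. □

We will often use the following consequence. If $|r_i(\theta)|\le r$ on a set $C$ of $j$ clean points, then
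$$\|\theta-\hat\theta_C\|\le\sqrt j\,r/s_C,\qquad\text{and so}\qquad\|\theta\|=O_P((1+r)a_j).\tag{2.2}$$

# Chapter 3. The Smallest Maximum Bias

## 3.1 A Lower Bound for All Equivariant Estimates

**Lemma 3:** *Let $T$ be regression equivariant. Fix a design $X$ in general position and a family $\mathcal F$ of disjoint subsets of $G$, each of size $\ell$. Then*
$$P(B_N(T)\le t\mid X)\le\prod_{C\in\mathcal F}P(|u_C'y_C|/s_C\le t\mid X).$$

Proof: Let $\mathcal A$ be the set of responses $y\in R^N$ for which $B_N(T)\le t$. Suppose that $y,\tilde y\in\mathcal A$ and $y_C-\tilde y_C=X_C\theta$ for some $C\in\mathcal F$.

To the sample $(X,y)$ add the $m$ points $(x_i,\tilde y_i+x_i'\theta)$, $i\notin C$, and let $\tau$ be a solution. Then $\|\tau\|\le t$. Subtracting $x'\theta$ from every response turns this sample into $(X,\tilde y)$ together with $m$ other points. Hence $\|\tau-\theta\|\le t$ as well, and $\|\theta\|\le2t$.

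Take a compact subset of $\mathcal A$, and let $\mathcal A_C$ be its projection on the coordinates in $C$. Write $y_C=X_C\hat\theta_C+e_C$. For each fixed $e_C$, the values of $\hat\theta_C$ allowed by $\mathcal A_C$ form a set of diameter at most $2t$.

The component of $\hat\theta_C$ along the last right singular vector is $u_C'y_C/s_C$. It is a centered normal variable independent of $e_C$, and it is confined to an interval of length $2t$. The centered interval is the most probable one, so
$$P(y_C\in\mathcal A_C\mid X)\le P(|u_C'y_C|/s_C\le t\mid X).$$
The vectors $y_C$, $C\in\mathcal F$, are independent. The lemma follows by multiplying these bounds and using inner regularity. □

**Theorem 1:** *Let $p\ge2$ and $k\ge1$ be fixed. For every sequence of regression equivariant estimates, which may depend on $N$ and $m$, and every $t>0$,*
$$\limsup_{N\to\infty}P\big(B_N(T)\le t\,N^{1+(p-1)/k}\big)\le\exp(-\lambda_\ell\,t^{-k}).$$

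Proof: On the event that the thin sets of size $\ell$ are disjoint, take them as $\mathcal F$ in Lemma 3. This gives
$$P(B_N(T)\le ta_\ell)\le P\Big(\max_{C\text{ thin}}|u_C'y_C|/s_C\le ta_\ell\Big)+o(1).$$
Apply Lemma 2(b) and let $M\to\infty$. □

Remark: Lemma 3 with a single set $C$ shows that $E\,B_N(T)^k=\infty$ for every $N\ge\ell$ and every regression equivariant $T$.

## 3.2 A New Baseline Estimate

For $J\subset\{1,\dots,n\}$ and an integer $h$, let
$$w(J)=\min_\theta\max_{i\in J}|r_i(\theta)|,\qquad q_h=\min_{|J|=h}w(J).$$
A minimizer in the definition of $w(J)$ is called a *Chebyshev fit* of $J$. Put
$$k(h)=2h-n-p+1,\qquad\omega(h)=\frac{2(p-1)}{4k(h)-1}.$$
Thus $k(h)$ is the margin we would have if exactly $h$ points were clean, and $k(N)=k$.

**Definition:** Fix an integer $k_0\ge1$. For large $n$, the estimate $T^*$ is computed as follows.

1. Among the $h$ with $1\le k(h)\le k_0+2$, let $h^*$ be the largest minimizer of $n^{\omega(h)}q_h$. Put $q=q_{h^*}$.
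2. If $k(h^*)\le k_0$, look for a *split*. This is a pair of sets $J,J'$ of size $h^*$ that together contain the whole sample and satisfy $w(J),w(J')\le Lq$. If a split exists, $T^*$ is the least squares fit to $J\cap J'$.
3. Otherwise $T^*$ is a Chebyshev fit of a set $J$ with $|J|=h^*$ and $w(J)=q$.

Every admissible choice counts as a solution. The estimate is regression, scale and affine equivariant, and it does not use $m$.

Step 3 is a least quantile of squares fit. Step 2 handles a sample that has two comparable explanations, by fitting only the points they share.

## 3.3 The Maximum Bias of the Baseline

**Theorem 2:** *Let $p\ge2$ and $1\le k\le k_0$ be fixed. Then $B_N(T^*)\le R_\ell+o_P(a_\ell)$, and for every $t>0$,*
$$P\big(B_N(T^*)\le t\,N^{1+(p-1)/k}\big)\to\exp(-\lambda_\ell\,t^{-k}).$$
*If $k_0=k_0(n)\to\infty$ slowly enough, the same conclusions hold for every fixed $k\ge1$.*

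Proof: By Theorem 1 and Lemma 2(c), it suffices to prove the inequality. The difference $h^*-N$ takes finitely many values, so we may treat it as fixed. Put
$$k^*=k(h^*),\qquad d=|h^*-N|,\qquad j=h^*-m,\qquad\kappa=j-p+1=\frac{k+k^*}{2}.$$
Every set of size $h^*$ contains at least $j\ge p$ clean points. Since $q_N\le w(G)\le2\sqrt L$, the choice of $h^*$ gives
$$q\le\bar q:=2\sqrt L\,n^{\omega(N)-\omega(h^*)}.$$

*The exponents.* We have
$$|\omega(N)-\omega(h^*)|=\frac{(p-1)d}{(k-\frac14)(k^*-\frac14)},\qquad|\log_N(a_j/a_\ell)|=\frac{(p-1)d}{k\kappa}.$$

If $h^*>N$, then $k^*=k+2d$ and $\kappa=k+d$. Hence
$$(k-\tfrac14)(k^*-\tfrac14)-k\kappa=kd-\tfrac{k+d}2+\tfrac1{16}>0,$$
and therefore
$$L\bar q\,a_j=o(a_\ell)\qquad(h^*>N).\tag{3.1}$$

If $h^*<N$, then $\kappa-1=k^*+d-1\ge k^*$. Hence $k(\kappa-1)>(k-\frac14)(k^*-\frac14)$, and therefore
$$\bar q\to0,\qquad\bar q^{\,1-1/\kappa}a_j=o(a_\ell)\qquad(h^*<N).\tag{3.2}$$

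*Case 1: Step 3 is used.* Let $\tau$ be the Chebyshev fit of $J$.

If $h^*>N$, then $\|\tau\|=o_P(a_\ell)$ by (2.2) and (3.1).

If $h^*<N$, take a set $C\subset J$ of $j$ clean points. Then $\|e_C\|\le\sqrt j\,\bar q$. By Lemma 1(a), the expected number of sets that satisfy this inequality and have $\|\hat\theta_C\|>t$ is $O(N^j\bar q^{\,\kappa-1}t^{-\kappa})$. Hence $\|\hat\theta_C\|=O_P(\bar q^{\,1-1/\kappa}a_j)$. By (2.2), $\|\tau-\hat\theta_C\|=O_P(\bar qa_j)$. So $\|\tau\|=o_P(a_\ell)$ by (3.2).

Now let $h^*=N$. If $J$ contains more than $\ell$ clean points, (2.2) gives $\|\tau\|=O_P(\sqrt L\,a_{\ell+1})=o_P(a_\ell)$. Otherwise $J$ consists of all the outliers and a set $C$ of $\ell$ clean points. Then $J\cup G$ is the whole sample. Since $(J,G)$ is not a split, we must have $Lq<w(G)\le2\sqrt L$. Thus $q\le2/\sqrt L$, and (2.2) gives
$$\|\tau\|\le\|\hat\theta_C\|+O_P(qa_\ell)\le R_\ell+o_P(a_\ell).$$

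*Case 2: a split $(J,J')$ is used.* One of the two sets, say $J$, contains at least $N/2$ clean points. Let $\theta$ be its Chebyshev fit.

We have $P(|Z|\le1/2)<0.4$. So, with probability tending to one, no slab $\{z:|v'z|\le1/2\}$ with $\|v\|=1$ contains $N/2$ clean points. Taking $v$ proportional to $(-\theta,1)$, we get
$$(1+\|\theta\|^2)^{1/2}\le2Lq.$$
Every clean residual at $\theta$ is then at most $4L^{3/2}q$ in absolute value, so $w(J\cup G)\le4L^{3/2}q$.

On the other hand, $h^*+1$ was a candidate in Step 1, because $k^*\le k_0$. Hence, for large $n$,
$$q_{h^*+1}>n^{\omega(h^*)-\omega(h^*+1)}q\ge4L^{3/2}q.$$
Therefore $J\cup G$ has at most $h^*$ elements. This means that $G\subset J$, and in particular $h^*\ge N$.

Let $D=J\cap J'$, which has $2h^*-n$ elements, and let $\tau$ be its least squares fit. If $h^*=N$, then $J=G$ and $D$ consists of $\ell$ clean points. Thus $\|\tau\|\le R_\ell$.

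If $h^*>N$, then $D$ contains $G\cap J'$, and hence a set $C$ of $j$ clean points. The least singular value of $X_D$ is at least $s_C$, and the residuals of $\theta$ on $D$ are at most $Lq$. By (3.1),
$$\|\tau\|\le\|\theta\|+\sqrt{|D|}\,Lq/s_C=O_P(L\bar qa_j)=o_P(a_\ell).$$

This proves the theorem for fixed $k_0$.

For the last assertion, choose increasing integers $n(k_0)$ with the following property. For $n\ge n(k_0)$ and every margin $k\le k_0$, the estimate with parameter $k_0$ satisfies
$$P\big(B_N(T^*)>R_\ell+a_\ell/k_0\big)<1/k_0.$$
Any $k_0(n)\to\infty$ with $n(k_0(n))\le n$ will do. □

Thus $T^*$ is asymptotically optimal at every threshold $t$, and hence for every quantile of the maximum bias. Knowing the number of outliers, the error scale or the regressor covariance would not improve the limit law.

# Chapter 4. The Finite-Sample Breakdown Rate

## 4.1 The Maximum Bias of S-Estimates

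We consider even loss functions $\chi$ of two kinds.

- The jump function $\chi(t)=1\{|t|>c\}$, with $c>0$. Here we put $A=c$.
- Continuous functions that vanish on $[0,c]$, increase strictly on $[c,A]$ and equal one on $[A,\infty)$. If $c=0$, we require $\chi(t)\sim\gamma t^2$ at zero, with $\gamma>0$.

These include the bisquare and the truncated quadratic losses used by Mazzi. The S-estimate $T_\chi$ (Rousseeuw and Yohai, 1984) minimizes
$$S(\theta)=\inf\Big\{s>0:\sum_{i=1}^n\chi(r_i(\theta)/s)\le n-h\Big\}.$$
We take the tuning constant $h$ to be a non-integer, of the form
$$h=m+j-\rho,\qquad j\in\{p,\dots,\ell\},\quad0<\rho<1,$$
with $j$ and $\rho$ fixed, and put $\kappa=j-p+1$. The jump function then gives the least quantile of squares estimate of order $\lceil h\rceil$, a version of LMS. Minimizers exist, because $S$ is lower semicontinuous and its sublevel sets are bounded by (2.2).

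Define
$$\sigma_N=\begin{cases}\sqrt{2\log N}/c,&c>0,\\[2pt]\sqrt{\gamma N/(\ell-j+\rho)},&c=0,\end{cases}\qquad\mathcal K=\Big\{z\in R^j:\sum_{i=1}^j\chi(z_i)\le\rho\Big\}.$$
The set $\mathcal K$ is compact, symmetric and star-shaped. For every $\eta>0$ it lies in the interior of $(1+\eta)\mathcal K$.

For a compact set in $R^j$, let $W(\cdot)$ be the mean volume of its projection on a uniformly random $\kappa$-dimensional subspace, divided by the volume of the unit ball of $R^\kappa$.

**Lemma 4:** *For every $\eta>0$, with probability tending to one,*
$$\sum_{i\in G}\chi\Big(\frac{y_i}{(1+\eta)\sigma_N}\Big)\le N-h<\inf_\theta\sum_{i\in G}\chi\Big(\frac{(1+\eta)r_i(\theta)}{\sigma_N}\Big).$$

Proof: Note that $N-h=\ell-j+\rho$ is a positive constant.

Let $c>0$. The left sum vanishes with probability tending to one, because $\max_G|y_i|/\sqrt{2\log N}\to1$ in probability. Next consider the indices with
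$$|y_i|>\frac{1+\eta/2}{1+\eta}\sqrt{2\log N}.$$
Their number tends to infinity in probability. Given the responses, the corresponding vectors $\mathrm{sgn}(y_i)x_i$ are independent and standard normal. So, uniformly in $\theta$, at least a third of them satisfy $\mathrm{sgn}(y_i)x_i'\theta\le0$. For these indices $|r_i(\theta)|\ge|y_i|$, and each contributes at least $\chi(c(1+\eta/2))>0$ to the right sum.

Let $c=0$. The left sum tends in probability to $(N-h)/(1+\eta)^2$. For any $H>0$, the uniform law for slabs gives
$$\inf_\theta N^{-1}\sum_G\min(r_i(\theta)^2,H^2)\ge E\min(Z^2,H^2)-o_P(1).$$
Truncate the residuals in the right sum at $H$ and use $\chi(t)\sim\gamma t^2$. The infimum is then at least $(1+\eta)^2(N-h)E\min(Z^2,H^2)-o_P(1)$. It remains to take $H$ large. □

**Theorem 3:** *Under the assumptions of this section, for every $t>0$,*
$$P\big(B_N(T_\chi)\le t\,\sigma_NN^{1+(p-1)/\kappa}\big)\to\exp\{-\mu_jW(\mathcal K)\,t^{-\kappa}\}.$$

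Proof: Let $Q_C=\max\{\|\theta\|:X_C\theta\in\mathcal K\}$ and $Q=\max_{|C|=j}Q_C$. We first find the law of $Q$, and then show that $B_N(T_\chi)=(1+o_P(1))\sigma_NQ$.

*The law of $Q$.* Let $\xi_C$ be the maximum of $|u_C'z|$ over the points $z\in\mathcal K$ in the column space of $U_C$. As in (2.1),
$$\xi_C/s_C\le Q_C\le\xi_C/s_C+A\sqrt j/s'_C.$$
Project $\mathcal K$ on the orthogonal complement of the first $p-1$ columns of $U_C$, a uniformly random subspace of dimension $\kappa$. The radial function of this projection in the direction $u_C$ is $\xi_C$. Given the subspace, $u_C$ is uniform on its unit sphere. Integration in polar coordinates gives $E\xi_C^\kappa=W(\mathcal K)$. By Lemma 2, $Q/a_j$ has the limit law stated in the theorem.

*Upper bound.* Put $s=(1+\eta)\sigma_N$. By Lemma 4, $S(0)<s$ whatever the outliers are. Hence every solution $\tau$ satisfies
$$\sum_{i\in G}\big[1-\chi(r_i(\tau)/s)\big]\ge h-m=j-\rho.$$
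So at least $j$ clean points have $|r_i(\tau)|\le As$. If more than $j$ do, then $\|\tau\|=O_P(\sigma_Na_{j+1})=o_P(\sigma_Na_j)$ by (2.2).

Otherwise these points form a set $C$ of size $j$ with $y_C-X_C\tau\in s\mathcal K$. If $C$ is not thin, then
$$\|\tau\|\le\sqrt j\,(2\sqrt L+As)/s_C\le\text{const}\cdot\sigma_Na_j/M.$$
If $C$ is thin, then $\|y_C\|/s=o_P(1)$ by Lemma 2(a). Hence $X_C\tau\in(1+\eta)s\mathcal K$ and $\|\tau\|\le(1+\eta)^2\sigma_NQ$. Since $Q/a_j$ is bounded away from zero in probability, the upper bound follows on letting $M\to\infty$ and $\eta\to0$.

*Lower bound.* Let $C$ attain $Q$. Since $s_C\le A\sqrt j/Q$, this set is thin with probability close to one when $M$ is large. Thus $\|y_C\|=O_P(1)$.

Put $s=\sigma_N/(1+\eta)$, and choose $\theta$ with $X_C\theta\in s\mathcal K/(1+\eta)$ and $\|\theta\|=sQ/(1+\eta)$. With probability tending to one, $y_C-X_C\theta\in s\mathcal K$. Place all the outliers at $(x,y)=(\Lambda\theta,\Lambda\|\theta\|^2)$, where $\Lambda>0$. Then
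$$\sum_{i=1}^n\chi(r_i(\theta)/s)\le N-j+\rho=n-h,$$
so $S(\theta)\le s$.

Let $s_1=\sigma_N/(1+\eta/2)>s$. Every solution $\tau$ satisfies $\sum_{i=1}^n\chi(r_i(\tau)/s_1)\le n-h$. By Lemma 4 the clean points contribute more than $N-h$, so the $m$ identical outliers contribute less than $m$. This forces
$$\Lambda\,\big|\,\|\theta\|^2-\theta'\tau\,\big|\le As_1.$$
Letting $\Lambda\to\infty$, we obtain $B_N(T_\chi)\ge\|\theta\|=\sigma_NQ/(1+\eta)^2$. □

The usual tuning for maximal breakdown is $m^*+p-1<h<n-m^*$, where $m^*=\lfloor(n-p)/2\rfloor$.

**Corollary 1:** *Suppose also that $T_\chi$ is tuned for maximal breakdown, and let $k\le k_0$. Then $\kappa\le\lfloor k/2\rfloor+1$, and $B_N(T_\chi)/B_N(T^*)$ has exact order in probability*
$$\sigma_N\,N^{(p-1)(1/\kappa-1/k)}.$$
*This tends to infinity for every $k$, and it grows at least like a power of $N$ when $k\ge3$.*

Proof: We have $\lceil h\rceil\le n-m^*=\lceil(n+p)/2\rceil$, so $j\le\lceil(\ell+p)/2\rceil$. This is the stated bound on $\kappa$. Now apply Theorems 2 and 3, noting that $\lfloor k/2\rfloor+1<k$ for $k\ge3$. □

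The last two rows of Table 1.1 use the most favorable value, $\kappa=\lfloor k/2\rfloor+1$.

## 4.2 The Breakdown Rate of S-Estimates

**Definition:** The *finite-sample breakdown rate* $BR_{j,\rho}(\chi)$ is the limit of the ratio of the median of $B_N(T_\chi)$ to the median for the jump function with the same $h$.

By Theorem 3, any other quantile gives the same limit.

**Corollary 2:** *If $c=0$, then $BR_{j,\rho}(\chi)=\infty$. If $c>0$, then*
$$BR_{j,\rho}(\chi)=\left[\frac{W(\mathcal K)}{W([-c,c]^j)}\right]^{1/\kappa}\ge1,$$
*and this tends to $1$ as $j\to\infty$ with $p$, $\rho$ and $\chi$ fixed.*

Proof: For the jump function with constant $1$, the body is $[-1,1]^j$ and $\sigma_N=\sqrt{2\log N}$. The first two assertions follow from Theorem 3, the homogeneity of $W$, and the inclusion $[-c,c]^j\subset\mathcal K$.

For the limit we may assume that $\chi$ is continuous. Fix $c_1\in(c,A)$ and put $r=\lfloor\rho/\chi(c_1)\rfloor$. A point of $\mathcal K$ has at most $r$ coordinates of modulus above $c_1$. So, for $j\ge r$, the set $\mathcal K$ is covered by at most $j^r$ boxes, each with $r$ half-sides equal to $A$ and the others equal to $c_1$.

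The functional $W$ is subadditive. On a box it is proportional to the $\kappa$-th elementary symmetric polynomial of the sides, by Kubota's formula (Schneider, 2014). Hence
$$W(\mathcal K)\le j^r(A/c_1)^r(c_1/c)^\kappa\,W([-c,c]^j).$$
Take $\kappa$-th roots, let $j\to\infty$, and then let $c_1\downarrow c$. □

EXAMPLE: For a regular continuous loss with $c>0$ and breakdown point $1/2$, Mazzi's asymptotic breakdown rate is $c^{-1}\int_c^\infty\chi'(y)\,y\,dy$, which exceeds one. For her truncated quadratic loss with $c=0.202$ and $A=1$, it equals $3.412$. The finite-sample rate of the same loss tends to $1$ as $j\to\infty$. Thus the result depends on whether the sample size grows before or after the contamination is brought to the breakdown point.

## 4.3 Conclusions

The following conclusions hold at the Gaussian model, for fixed $p\ge2$ and fixed margin $k$.

- The smallest possible maximum bias has order $N^{1+(p-1)/k}$. Its limit law is that of the largest least squares fit among all subsets of $N-m$ clean points. A single equivariant estimate attains this law for all fixed margins.

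- Mazzi's recommendation that the loss be flat near zero remains valid for the S-estimates considered here. Such losses have a finite rate relative to LMS, and losses that are quadratic at zero do not. The numerical value of the asymptotic rate does not carry over.

- LMS is not a nearly optimal baseline in this range. Its asymptotic curve is within a logarithmic factor of the best possible. In a sample with margin at least three, its maximal breakdown versions lose a power of $N$.

- We have not treated margins that grow with $N$, models with an intercept, or non-Gaussian regressors. The estimate $T^*$ is defined by a combinatorial search, and we make no claim about its computing time or its efficiency on clean data.
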